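\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{question*}{Question}
\DeclareMathOperator{\Prb}{\mathbf{P}}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Po}{Po}
\newcommand{\xx}{\mathtt{x}}
\newcommand{\yy}{\mathtt{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title[The shape of the regular SAT threshold]{On the shape of the threshold of random regular signed SAT formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In regular signed SAT, each variable ranges over an ordered set of $v$ truth values, and a literal compares a variable with a constant. Experiments suggest that the satisfiability threshold $c_k(v)$ of random regular signed $k$-SAT increases with $v$, and Laus and Theis conjectured that it is strictly concave in $v$.

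We prove both statements for all but finitely many pairs $(k,v)$: they hold for every $v$ if $k=2$ or $k$ is sufficiently large, and for all sufficiently large $v$ for each remaining $k$. For fixed $k$, the distance from $c_k(v)$ to the threshold for real-valued variables is asymptotic to a positive constant times $1/v$. When $k$ and $v$ both tend to infinity, we find the asymptotic gain from one additional truth value.
\end{abstract}
\maketitle

\section{Introduction}

Fix $k\ge2$ and a set $V=\{0,\frac1{v-1},\dots,1\}$ of $v\ge2$ \emph{truth values}. We also admit $v=\infty$, which stands for $V=[0,1]$. An instance of \emph{regular signed $k$-SAT}, or \emph{$k$-rSAT}, is a conjunction of clauses, each a disjunction of $k$ literals ``$\xx\le a$'' or ``$\xx\ge a$'' with $a\in V$. A \emph{solution} is an interpretation of the variables in $V$ which makes every clause true. The problem comes from many-valued logic, and $v=2$ gives Boolean $k$-SAT.

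A random formula has $m$ independent clauses, each on $k$ distinct variables chosen uniformly from $n$. Each literal is $\xx\le a$ or $\xx\ge1-a$ with equal probability, with $a$ uniform in $V\setminus\{1\}$. We call $c_k(v)$ the \emph{threshold} if, for $m=\lfloor cn\rfloor$, the formula is asymptotically almost surely (a.a.s.) satisfiable when $c<c_k(v)$, and a.a.s.\ unsatisfiable when $c>c_k(v)$.

The question particular to this model is how the threshold depends on $v$. Experiments with $k=3$ led Many\`a, B\'ejar and their coauthors \cite{MBE,BMCFG} to expect that
\begin{enumerate}[(i)]
\item $c_k(v)$ exists;
\item $c_k(v)$ increases with $v$;
\item $c_k(v)$ grows logarithmically in $v$.
\end{enumerate}
Laus and Theis \cite{LT} refuted (iii) by an upper bound which does not depend on $v$, and they found $c_2(\infty)=2$. In place of (iii), they conjectured that
\begin{enumerate}[(i)]
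\item[(iv)] $c_k(v)$ is strictly concave in $v$, for every $k\ge2$.\footnote{The inequality displayed in their conjecture has $v$ instead of $v+1$ in its last term. We follow the wording of their text.}
\end{enumerate}
They also state the non-strict form of (ii). However, their coupling for the step from $v$ to $v+1$ does not preserve satisfiability: for $v=3$, it can turn the compatible literals $\xx\le\frac12$, $\xx\ge\frac12$ into $\xx\le\frac13$, $\xx\ge\frac23$. Restricting the truth values does compare $v$ with $v'$ when $v-1$ divides $v'-1$, or when $v'=\infty$.

For $v=2$, much more is known. Ding, Sly and Sun \cite{DSS} determined the threshold for large $k$. Carenini \cite{Car} proved that it exists for all $k$, and another proof is given in \cite{OAI1}. Panchenko \cite{Pan} gave a variational formula, and Achlioptas and Vorobyev \cite{AV} determined the value for all $k\ge3$. We know of no earlier result on (iv).

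\subsection*{Our contributions.}
We prove (ii) and (iv) up to finitely many exceptions.

\begin{theorem}\label{thm:main}
The threshold $c_k(v)$ exists for all $k\ge2$ and $2\le v\le\infty$. For all but finitely many pairs of integers $k,v\ge2$,
\begin{equation}\label{eq:main}
c_k(v+1)-c_k(v)\;>\;c_k(v+2)-c_k(v+1)\;>\;0 .
\end{equation}
\end{theorem}

We do not make the exceptional set explicit, and it may contain $k=3$ with small $v$. For $k=2$ we have $c_2(v)=2-2/v$ (Proposition~\ref{prop:two}). For $k\ge3$, the inequalities follow from two quantitative theorems.

\begin{theorem}\label{thm:fixed}
For each $k\ge3$ there are $a_k,b_k>0$ such that
\[
c_k(v)=c_k(\infty)-\frac{a_k+o(1)}{v}\qquad(v\to\infty),
\]
and such that, for all sufficiently large $v$, we have $c_k(v+1)>c_k(v)$ and $2c_k(v)-c_k(v-1)-c_k(v+1)\ge b_k/v^3$.
\end{theorem}

\begin{theorem}\label{thm:large}
There is a $k_0$ such that \eqref{eq:main} holds for all $k\ge k_0$ and all integers $v\ge2$. Moreover, as $\min(k,v)\to\infty$,
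\[
c_k(v+1)-c_k(v)=(1+o(1))\,\frac{2^k}{v}\Bigl(1-\frac{x}{e^x-1}\Bigr),
\qquad x:=\frac{k\log k}{v}.
\]
\end{theorem}

So for large $k$, the logarithmic law (iii) describes the gain from an additional truth value as long as $1\ll v\ll k\log k$. For $v\gg k\log k$ the gain decays like $v^{-2}$, and summing gives $a_k\sim2^{k-1}k\log k$.

The difficulty is that \eqref{eq:main} concerns second differences of numbers whose values we do not know. These differences are much smaller than the gap between first and second moment bounds. We therefore replace the variables by variables of another type, one at a time, and compute the change in the expected time for which a growing formula stays satisfiable. For fixed $k$, this change is analytic in $1/(v-1)$. For large $k$, we read the value of the new variable as the time of a reversible Markov chain on formulas. The resulting spectral formula extends to complex $v$, with bounds uniform in $k$. This allows us to differentiate a rough approximation twice.

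The existence of the threshold is a preliminary step, for which we adapt the Boolean proofs. Lemma~\ref{lem:replace} is a form of the replacement of short clauses by long ones used in \cite{Car,OAI1}. Splitting the clauses of a variable by sign is from \cite{OAI2}, the use of the Efron--Stein inequality is from \cite{OAI1}, and the interpolation in Lemma~\ref{lem:exist} is from \cite{BGT}. Adding one variable at a time follows the cavity scheme of \cite{ASS}.

\subsection*{Organization of the paper.}
Section~\ref{sec:basics} sets up the comparison of thresholds, and Section~\ref{sec:fixed} proves Theorem~\ref{thm:fixed}. Section~\ref{sec:clusters} describes the solutions for large $k$, and Section~\ref{sec:large} proves Theorem~\ref{thm:large}. Section~\ref{sec:two} treats $k=2$. We close with some open questions.

\section{Basics about random $k$-rSAT}\label{sec:basics}

Until Section~\ref{sec:two}, let $k\ge3$ and $\beta:=k/(k-1)\le3/2$. We work with $q=v-1$, and write $V_q:=\{0,1/q,\dots,1\}$ and $V_\infty:=[0,1]$.

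A variable of \emph{type} $(q,w)$ takes values in $V_q$ and has weight $w>0$. A \emph{system} $\cS$ is a list of $n$ variables, and $W$ denotes their total weight. A random literal is $\xx\le u$ or $\xx\ge u$ with equal probability, where $\xx$ is chosen proportionally to its weight and $u$ is uniform in $(0,1)$. A random \emph{clause} has $k$ independent random literals, and a random \emph{short clause} has $k-1$. In this section, $k$ and a finite list of types are fixed. Asymptotic notation refers to $n\to\infty$, uniformly over the systems with these types.

Let $F_0$ consist of $\Po(\Lambda)$ short clauses, called the \emph{pool}, where $0\le\Lambda\le3\log n$. Clauses then arrive at rate one, and $F_t$ is the formula at time $t$. Let $\tau$ be the first time at which $F_t$ is unsatisfiable. Put $T:=\Exp\tau$, write $T_0$ for its value at $\Lambda=0$, and define
\[
\mu(g):=\Exp\int_0^\tau g(F_t)\,dt .
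\]
New clauses \emph{kill} a satisfiable formula $F$ if they make it unsatisfiable. We use three functions of such an $F$:
\begin{itemize}
\item $f(F)$ is the expected time until arriving clauses kill $F$;
\item $p_\ell(F)$ is the probability that $\Po(\ell)$ short clauses kill $F$;
\item $\phi(F)\le\frac12$ is the probability that a random literal is false in all solutions.
\end{itemize}
For unsatisfiable $F$, put $\phi(F):=0$. A random disjunction of $j$ literals kills with probability $\phi^j$. Hence
\[
\mu(\phi^k)=1,\qquad J:=\mu(\phi^{k-1})=-\partial T/\partial\Lambda .
\]

For an integer $Q\ge2$, divide each domain $V_q$ into at most $\min(q,Q)+1$ cells according to the value of $\lfloor Qx\rfloor$. A \emph{box} is a product of cells. A random literal is false throughout a given box with probability at least $(1-1/Q)/2$, so
\begin{equation}\label{eq:first}
\Prb[\tau>t]\le\prod_{i=1}^n\bigl(\min(q_i,Q)+1\bigr)\cdot\exp\bigl(-t2^{-k}(1-1/Q)^k\bigr).
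\end{equation}
Take $Q=2$. For a suitable $C_k$, we get $f\le C_kn$, and the times beyond $C_kn$ make exponentially small contributions. We ignore these times from now on.

\subsection*{Concentration}

\begin{lemma}\label{lem:replace}
We have $f\le2(\ell/p_\ell)^\beta$. For $0<x\le1$ and any initial formula,
\begin{equation}\label{eq:ui}
\mu\bigl(\min(p_\ell,x)^2\bigr)\le8\ell^\beta\sqrt x .
\end{equation}
\end{lemma}
\begin{proof}
Let $p=p_\ell(F)>0$ and $g=(\ell/p)^{1/(k-1)}$. For $0\le s\le\ell$, add $\Po(\ell-s)$ short clauses and $\Po(gs)$ clauses to $F$. The probability of satisfiability has derivative $\Exp(\phi^{k-1}-g\phi^k)\le g^{1-k}/k$ in $s$. So $\Po(g\ell)$ clauses kill $F$ with probability at least $p-\ell g^{1-k}/k\ge p/2$. Independent repetitions give $f\le2g\ell/p$, which is the first claim.

Applied at the first time when $p_\ell\ge y$, this gives $\mu(p_\ell\ge y)\le2(\ell/y)^\beta$. Multiply by $2y$ and integrate over $0\le y\le x$.
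\end{proof}

Consider a variable $\xx$ of weight $w$. Among the clauses containing it, the value $0$ leaves those whose $\xx$-literals all have the form ``$\ge$'', and the value $1$ leaves those whose $\xx$-literals all have the form ``$\le$''. These two families are independent of each other and of the clauses avoiding $\xx$. Once $\xx$ is removed, each family consists of a Poisson number of random short clauses, with mean at most $ktw/(2W)$, and of \emph{irregular} clauses. The latter belong to the pool or contained $\xx$ more than once, and their expected number is $O(\log n/n)$.

\begin{lemma}\label{lem:conc}
\begin{enumerate}[(a)]
\item $\Var\tau=O(n^{7/4})$.
\item Let $\ell=O(1)$. The times with $|t-T|>n^{15/16}$, as well as any event of probability $o(1)$, contribute $o(1)$ to $\mu(p_\ell^2)$.
\item Let $t_1=O(n)$ satisfy $\Exp(\tau-t_1)^+=o(1)$, and put $\ell=kt_1w_{\max}/W$. Then $\mu(\phi^2)\le16\ell^\beta+o(1)$. In particular, $J=O(1)$ and $T=T_0+O(\log n)$.
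\end{enumerate}
\end{lemma}
\begin{proof}
For $\ell=O(1)$, Lemma~\ref{lem:replace} and H\"older's inequality give
\begin{equation}\label{eq:ppf}
\mu(p_\ell^2f)=O\bigl(\mu(p_\ell^{1/2})\bigr)=O\bigl(T^{3/4}\mu(p_\ell^2)^{1/4}\bigr)=O(n^{3/4}).
\end{equation}

\textit{(a).} Group the clauses by their first variable. The groups are independent. Let $\tau_\xx$ and $\mu_\xx$ refer to the process without the clauses containing $\xx$. By the Efron--Stein inequality, $\Var\tau\le\sum_\xx\Exp(\tau_\xx-\tau)^2$. If $\tau\le t<\tau_\xx$, then both families described above kill the formula avoiding $\xx$. Hence, for a suitable $\ell=O(1)$,
\begin{align*}
\Exp(\tau_\xx-\tau)^2&=2\Exp\int_\tau^{\tau_\xx}(\tau_\xx-t)\,dt\\
&=O\Bigl(\mu_\xx\bigl((p_\ell+O(\log n/n))^2f\bigr)\Bigr)=O(n^{3/4}).
\end{align*}

\textit{(b).} Since \eqref{eq:ui} holds for every initial formula, the Markov property bounds the second moment of $\int_0^\tau p_\ell^2\,dt$. So events of probability $o(1)$ are negligible. By (a), one such event is $|\tau-T|>n^{15/16}/2$. Outside it, the times in question satisfy $\tau-t>n^{15/16}/2$. They contribute at most $2n^{-15/16}\mu(p_\ell^2f)=o(1)$.

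\textit{(c).} Take two random literals. The case that they share their variable contributes $O(\mu(\phi)/n)=O(T^{1-1/k}/n)=o(1)$. Otherwise, say that they are true at $\xx=1$ and at $\yy=1$, respectively. Suppose that $F_t$ is satisfiable and that both literals are false in all its solutions. Then the formula avoiding $\xx,\yy$ is killed by the substitution $(\xx,\yy)=(1,0)$, and also by the substitution $(0,1)$. These leave independent families of clauses. For $t\le t_1$, each family has a Poisson number of short clauses with mean at most $\ell$, besides irregular ones. Integrate $(p_\ell+O(\log n/n))^2\le2p_\ell^2+o(1/n)$, using \eqref{eq:ui}.
\end{proof}

\begin{lemma}\label{lem:exist}
If all variables have the same type $(q,w)$, then $T/n$ converges. The limit $\alpha_q$ is the threshold $c_k(q+1)$, and $0<\alpha_1\le\alpha_q\le C_k$. For an arbitrary system,
\[
T\ge W\min(\alpha_q/w)-o(n),
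\]
where the minimum is over the types $(q,w)$ which occur.
\end{lemma}
\begin{proof}
We may take $\Lambda=0$. Split a system into two parts with shares $\lambda_1,\lambda_2$ of the weight, and let $\tau_i,\phi_i$ be the analogues of $\tau,\phi$ for literals from part $i$. Take $\Po(st)$ clauses on the whole system and $\Po((1-s)\lambda_it)$ clauses on part $i$. The probability of satisfiability has derivative
\[
t\Exp\bigl[\lambda_1\phi_1^k+\lambda_2\phi_2^k-(\lambda_1\phi_1+\lambda_2\phi_2)^k\bigr]\ge0
\]
in $s$. Therefore
\begin{equation}\label{eq:super}
\Prb[\tau>t]\ge\Prb[\tau_1>\lambda_1t]\,\Prb[\tau_2>\lambda_2t].
\end{equation}

For a single type, put $e_n=T/n$. Lemma~\ref{lem:conc}(a) and \eqref{eq:super} give
\[
e_{n+n'}\ge\min(e_n,e_{n'})-O\bigl(\min(n,n')^{-1/8}\bigr).
\]
Splitting $j$ repeatedly into nearly equal halves yields $e_{jm}\ge e_m-O(m^{-1/8})$ for all $j$. A further part with fewer than $m$ variables costs only a factor depending on $m$ in \eqref{eq:super}. By concentration, $\liminf e_n\ge e_m-O(m^{-1/8})$, so $e_n$ converges.

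Concentration makes the limit a threshold. It is also the threshold in the model of the introduction, by monotonicity in the number of clauses, and because with probability bounded away from zero no clause repeats a variable. Restricting the values to $\{0,1\}$ gives $\alpha_q\ge\alpha_1$, and $\alpha_1>0$ by \cite{CR}.

Finally, let $t=cW$ with a constant $c<\min(\alpha_q/w)$, and split the system by types. Each factor in \eqref{eq:super} is bounded away from zero, whatever the size of its part. Concentration gives $T\ge t-o(n)$.
\end{proof}

\subsection*{Adding a variable}
Fix a satisfiable $F$ and $\ell>0$. Take two independent Poisson processes of \emph{points} $(u,C)$, each with $\ell$ points on average, where $u$ is uniform in $(0,1)$ and $C$ is a random short clause. An \emph{upper} point stands for the clause ``$\xx\le u\,\lor\,C$'', and a \emph{lower} point for ``$\xx\ge u\,\lor\,C$'', with a new variable $\xx$. Let $Z\subset[0,1]$ be the set of values of $\xx$ for which $F$ and these clauses are satisfiable together. Define
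\[
U(q,\ell):=\mu\bigl(\Prb[Z\cap V_q=\emptyset\mid F]\bigr).
\]
The values $0$ and $1$ leave independent families of short clauses, so
\begin{equation}\label{eq:psq}
\Prb[Z\cap V_q=\emptyset\mid F]\le p_\ell(F)^2,\qquad\text{with equality for }q=1.
\end{equation}

\begin{lemma}\label{lem:cavity}
Adding a variable of type $(q,w)$ changes $T$ by $2\ell-U(q,\ell)+o(1)$, where $\ell=kwT_0/(2W)$.
\end{lemma}
\begin{proof}
The part of the pool which avoids the new variable has mean $\Lambda-o(1)$. Since $J=O(1)$, we may pretend that it has mean $\Lambda$. Rescale time so that the clauses avoiding the new variable arrive at rate one. The new value of $T$ is then $(1+w/W)^k(T-U')$, where $U'$ is the $\mu$-integral of the probability that the clauses containing the new variable kill $F_t$.

Apart from irregular ones, these clauses are the points above with parameter $kwt/(2W)$. For $|t-T|\le n^{15/16}$, their law is thus within total variation distance $o(1)$ of the law with parameter $\ell$. At all times, both killing probabilities are at most $2p_{\ell'}^2+o(1/n)$ for some $\ell'=O(1)$. Now \eqref{eq:ui} and Lemma~\ref{lem:conc}(b) give $U'=U(q,\ell)+o(1)$. Expanding $(1+w/W)^k$ finishes the proof.
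\end{proof}

\subsection*{Comparing thresholds}
Fix a type $(q_0,w_0)$, a distribution $\pi$ on at most two types, and a large integer $\nu$. The associated \emph{ensemble} is the following random system. Choose $i,j\ge0$ uniformly subject to $\nu\le i+j<2\nu$. Take $i$ variables with independent types drawn from $\pi$, and $j$ variables of type $(q_0,w_0)$. Choose $\Lambda$ uniformly in $[\log\nu,2\log\nu]$. A bar denotes the average over the ensemble. Put
\[
\Psi(q,w):=\overline{2\ell-U(q,\ell)},\qquad\ell=kwT_0/(2W).
\]

\begin{lemma}\label{lem:compare}
The following hold up to $o(1)$ as $\nu\to\infty$.
\begin{enumerate}[(a)]
\item $\Psi(q_0,w_0)\le2\max T/\nu$, the maximum being over the systems with $2\nu$ variables of these types and over $\Lambda$.
\item If $\pi$ is concentrated on $(q,w)$, then $\Psi(q_0,w_0)-\Psi(q,w)=\alpha_{q_0}-\alpha_q$.
\item If $w=\alpha_q$ for each type $(q,w)$ in the support of $\pi$, then
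\[
\Psi(q_0,w_0)-\Exp_\pi\Psi(q,w)\le\alpha_{q_0}-\Exp_\pi\alpha_q .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T_{i,j}$ be the average of $T$ for given $i,j$. By Lemma~\ref{lem:cavity}, $\Psi(q_0,w_0)$ is the average of $T_{i,j+1}-T_{i,j}$. There are about $3\nu^2/2$ pairs $(i,j)$, and telescoping in $j$ for each of the $2\nu$ values of $i$ gives (a).

The left sides in (b) and (c) are the average of $T_{i,j+1}-T_{i+1,j}$. The $n$ terms with $i+j=n-1$ sum to $T_{0,n}-T_{n,0}$. Apply Lemma~\ref{lem:exist}.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

In this section, constants depend on $k$ only. All weights lie in $[\alpha_1,C_k]$. By Lemmas~\ref{lem:conc} and~\ref{lem:exist}, for large $\nu$ the parameters $\ell$ are bounded above and away from zero, and $\mu(\phi^2)$ is bounded. Put $s=1/q$.

\begin{lemma}\label{lem:smooth}
There are $s_1,a>0$, independent of the ensemble, with the following property. For large $\nu$, the function $\Psi$ extends to a function of $(s,w)\in[0,s_1]\times[\alpha_1,C_k]$ whose first and second derivatives are uniformly bounded, and $\partial_s\Psi\le-a$.
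\end{lemma}
\begin{proof}
Condition on there being $D$ points, and label them. Their positions relative to $V_q$ induce an ordered partition $\cP$ of the labels. A given partition with $b$ blocks has probability
\[
\binom qbq^{-D}=\frac{s^{D-b}}{b!}\prod_{i=0}^{b-1}(1-is).
\]
The right side is also correct for $q=\infty$. Let $u_\cP$ be the $\mu$-integral of the conditional probability that $Z\cap V_q=\emptyset$, given $\cP$. It depends neither on $q$ nor on $\ell$, and
\[
U(q,\ell)=\sum_De^{-2\ell}\frac{(2\ell)^D}{D!}\sum_\cP u_\cP\,\frac{s^{D-b}}{b!}\prod_{i=0}^{b-1}(1-is).
\]
Since $\Prb[\Po(D)\ge D]\ge\frac12$, the argument for \eqref{eq:psq} gives $u_\cP\le4\mu(p_D^2)\le32\cdot2^D$. Ordered partitions with $b$ blocks have the exponential generating function $(e^x-1)^b$. For complex $|\ell|\le L$ and $|s|\le s_0$, the series is therefore dominated by
\[
32e^{2L}\sum_b\binom{1/s_0+b-1}{b}(e^{4Ls_0}-1)^b=32e^{2L}(2-e^{4Ls_0})^{-1/s_0},
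\]
provided that $4Ls_0<\log2$. Cauchy's estimates bound the derivatives.

Suppose that there are exactly two points, a lower one at $u$ and an upper one at $u'>u$, with no element of $V_q$ between them. If each of their short clauses kills $F$, then $Z=[u,u']$. So
\[
U(q,\ell)-U(\infty,\ell)\ge\frac{\ell^2e^{-2\ell}}{2q}\,\mu(\phi^{2k-2}).
\]
Also $1=\mu(\phi^k)^2\le\mu(\phi^2)\mu(\phi^{2k-2})$. Thus $\partial_sU$ is bounded below by a positive constant at $s=0$, and hence on some interval $[0,s_1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Write $\Gamma(1/q):=\alpha_q$ and $\Gamma(0):=\alpha_\infty$. All arguments of $\Gamma$ below are of this form and at most $s_1$. Lemma~\ref{lem:compare}(b) with equal weights gives
\begin{equation}\label{eq:lip}
a(s'-s)\le\Gamma(s)-\Gamma(s')\le C(s'-s)\qquad\text{for }s<s'.
\end{equation}
In particular, $\alpha_q$ is eventually strictly increasing.

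Let $S$ be a random variable with two values and $\Exp S\ge s$. Apply Lemma~\ref{lem:compare}(c) with $q_0=1/s$ and $w_0=\Exp\Gamma(S)$, where $\pi$ is the law of $(1/S,\Gamma(S))$. In the Taylor expansion of $\Psi$ at $(s,w_0)$, the term linear in $w$ has mean zero. By \eqref{eq:lip}, the variance of $\Gamma(S)$ is $O(\Exp(S-s)^2)$. Hence
\begin{equation}\label{eq:taylor}
\Gamma(s)-\Exp\Gamma(S)\ge a(\Exp S-s)-C\Exp(S-s)^2 .
\end{equation}
Take $s=1/q$ and $S=1/(q\pm1)$ with equal probabilities. The right side is $a/(q^3-q)-O(q^{-4})$, which proves the bound on the second difference.

Now take $S\in\{0,s'\}$ with mean $s<s'$. The slope $D(s):=(\Gamma(s)-\Gamma(0))/s$ then satisfies $D(s)\ge D(s')-Cs'$. Letting first $s$ and then $s'$ tend to zero gives $\liminf D\ge\limsup D$. By \eqref{eq:lip}, the limit $-a_k$ is finite and negative.
\end{proof}

\section{Basics for large $k$}\label{sec:clusters}

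We need a rough estimate of the threshold, and a description of the solutions near it.

\begin{lemma}\label{lem:rough}
Let $q<\infty$ and $r=\log(1+\min(q,k))$.
\begin{enumerate}[(a)]
\item For fixed $q$, we have $2^{-k}\alpha_q\to\log(q+1)$ as $k\to\infty$.
\item If $k$ and $q$ are sufficiently large, then $2^{-k}\alpha_q=r+O(\log r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bounds follow from \eqref{eq:first} with $Q=k^2$ and $Q=\lceil kr\rceil$, respectively. For the lower bounds, we use a weighted second moment in the manner of Achlioptas and Peres \cite{AP}. In this proof, $o(1)$ refers to $k\to\infty$. Let $\rho=r-\delta$ with a fixed small $\delta>0$ in (a), and $\rho=r-6$ in (b). We show that $\alpha_q\ge2^k\rho$.

Choose $v'=e^r$ truth values, including $0$ and $1$, at mutual distances at least $1/(2v')$. Put $a=1/\lceil\sqrt k\rceil$. Let $\varpi$ be the distribution which spreads mass $1-2a$ uniformly over these values and puts an additional mass $a$ on each of $0$ and $1$. Its entropy is $r-o(1)$, and two independent samples have mean distance $d_0\ge1/9$. For suitably divisible $n$, consider the interpretations $\sigma$ with empirical distribution $\varpi$.

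Given a clause, let $z_i\in[a,1-a]$ be the $\varpi$-measure of the values which falsify its $i$th literal. Put $y_i^*=1/z_i-1$. Let $y_i(\sigma)=y_i^*$ if this literal is false under $\sigma$, and $y_i(\sigma)=-1$ otherwise. Define
\[
R(y)=\sum_{S\subset[k],\,|S|\ge2}\ \prod_{i\in S}y_i,\qquad g(\sigma)=1-\frac{R(y(\sigma))}{R(y^*)} .
\]
The weight $g(\sigma)$ vanishes if the clause is violated. Over the choice of the variables, the $y_i(\sigma)$ are independent and centred, so $g(\sigma)$ has mean one. Also, $R(y^*)\prod z_i=1-O(k(1-a)^k)$.

Let $X$ be the sum, over all these $\sigma$, of the product of the weights of $\Po(2^k\rho n)$ clauses. If $X\ne0$, the formula is satisfiable. We have
\[
\Exp X^2/(\Exp X)^2=\Exp e^{n\rho\Upsilon(\Pi)},\qquad\Upsilon=2^k\bigl(\Exp g(\sigma)g(\sigma')-1\bigr),
\]
where $\Pi$ is the joint empirical distribution of two independent uniform choices $\sigma,\sigma'$. Let $z_i^2+b_i$ be the $\Pi$-probability that both values falsify the $i$th literal. Then
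\[
|\Upsilon|\le\bigl(1+O(k(1-a)^k)\bigr)\,2^k\,\Exp\Bigl|\sum_{|S|\ge2}\prod_{i\in S}b_i\prod_{i\notin S}z_i^2\Bigr| .
\]
Let $I$ be the mutual information of $\Pi$, and $d$ the mean distance under $\Pi$. Then $\Exp z_i^2=(1-d_0)/2\le4/9$ and $\Exp(z_i^2+b_i)=(1-d)/2$. By Pinsker's inequality, $|b_i|\le\sqrt{I/2}$.

If $\sqrt{I/2}\le1/36$, then $|\Upsilon|=O(k^2(17/18)^kI)$, so $\rho\Upsilon\le I/2$. Otherwise, $I$ is at least an absolute constant. Completing the sum over $S$ to a product gives $\rho\Upsilon\le\rho e^{-kd}+o(1)$. This is less than $I/2$ if $kd\ge\sqrt k$.

Now let $kd<\sqrt k$. Let $h(x)$ be the largest entropy of an integer random variable whose absolute value has mean at most $x$. We have $h(x)\le3+\log(1+x)$, $h(x)\to0$ as $x\to0$, and
\[
I\ge r-o(1)-h(2v'd).
\]
In (a), this gives $I\ge r-o(1)$. In (b), it gives $I\ge r-5-o(1)$ for $kd\le2$, and $I\ge r/2-6$ for $kd>2$.

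In all cases, $\rho\Upsilon\le(1-\delta')I$ for some $\delta'>0$ independent of $\Pi$ and $n$. By Stirling's formula, the probability of $\Pi$ is $O(n^{-(v'-1)^2/2}e^{-nI})$ near $\varpi\otimes\varpi$, and it is $n^{O(1)}e^{-nI}$ everywhere. Since $I$ is at least quadratic in the distance from $\varpi\otimes\varpi$, the sum $\Exp e^{n\rho\Upsilon}$ is bounded in $n$. So $\Prb[X\ne0]$ is bounded away from zero, and $\alpha_q\ge2^k\rho$.
\end{proof}

For the rest of this section and the next, $k$ and $q_0<\infty$ exceed a large absolute constant, and
\[
r:=\log(1+\min(q_0,k)),\qquad\eps:=r^{-1/2},\qquad\gamma:=2^k .
\]
Our systems have types $(q,w)$ with $|q-q_0|\le1$ and $w=\gamma(r+O(\log r))$. Implied constants are absolute. The letter $\eta$ denotes a quantity which is $O(e^{-c\sqrt k})$ for an absolute $c>0$. It may change from line to line, so it absorbs powers of $k$. We take $n$ and $\nu$ large in terms of $k$ and the types, and absorb the terms which vanish as $n\to\infty$ into the other errors.

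By \eqref{eq:first} and Lemmas~\ref{lem:exist} and~\ref{lem:rough}, we have $T=\gamma n(r+O(\log r))$. Fix $t_0=\gamma n(r-C\log r)$, with $C$ so large that $t_0\le T-n$.

The \emph{distance} of two interpretations is the probability that a random literal distinguishes them, that is, $\sum_iw_i|\sigma_i-\sigma_i'|/W$. The \emph{width} of a set of interpretations is the distance between its coordinatewise minimum and maximum. The next lemma is an analogue of the clustering and freezing results for Boolean formulas in \cite{AR}.

\begin{lemma}\label{lem:clusters}
A.a.s., the solutions of $F_{t_0}$ split into \emph{clusters} of width at most $\eps/k$, such that solutions in different clusters have distance at least $k^{-1/2}$.
\end{lemma}
\begin{proof}
Use boxes with $Q=\lceil kr\rceil$. There are $e^{n(r+O(\log r))}$ of them. Let $Q'=\min(q_0+1,Q)$. In each coordinate, the ranks of the cells of $x$ and $y$ differ by at most $1+Q'|x-y|$. So at most $(C(1+Q't/k))^n$ boxes come within distance $2t/k$ of a given box. This is $e^{O(n\log r)}$ for $t\le2$, and $e^{n(r/2+O(\log r))}$ for $t\le\sqrt k$.

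Suppose that two boxes contain points at a distance in $[t/k,2t/k]$. A random clause is false throughout at least one of the boxes with probability at least $2^{-k}(2-2/r-e^{-t})$. The expected number of such pairs in which both boxes contain solutions is thus at most $e^{n\kappa}$, where
\[
\kappa=\begin{cases}-r(1-e^{-t})+O(\log r),&\eps\le t\le2,\\ r/2-r(1-e^{-2})+O(\log r),&2<t\le\sqrt k.\end{cases}
\]
In both cases $\kappa<0$. Taking dyadic values of $t$, we see that a.a.s.\ no two solutions have distance in $[\eps/k,k^{-1/2}]$. Being at distance less than $\eps/k$ is then an equivalence relation on the solutions. Its classes are the clusters.

Suppose that a cluster has width greater than $\eps/k$. Adding its members one at a time, we find a subset of width $\lambda\in(\eps/k,2\eps/k]$. Let $\sigma^\pm$ be its coordinatewise maximum and minimum. No clause can have $k-1$ literals which are false at both $\sigma^+$ and $\sigma^-$, and a remaining literal which is false at one or both of them: some member of the subset would violate it. A random clause has this property, for all choices of points in the boxes of $\sigma^+$ and $\sigma^-$, with probability at least
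\[
\Bigl(\frac{1-\lambda}2\Bigr)^k+k\lambda\Bigl(\frac{1-\lambda}2\Bigr)^{k-1}-O(2^{-k}k/Q)\ge2^{-k}\bigl(1+\eps-O(\eps^2)\bigr).
\]
There are $e^{n(r+O(\log r))}$ candidate pairs of boxes. Since $r\eps$ is much larger than $\log r$, a union bound excludes all of them.
\end{proof}

Call a time $t$ \emph{good} if $t\ge t_0$ and the conclusion of the lemma holds. By Lemma~\ref{lem:conc}, the other times contribute $o(1)$ to $\mu(p_\ell^2)$ and to $\mu(\phi^k)$. The clusters of a formula containing $F_{t_0}$ are the nonempty intersections of its solution set with the clusters of $F_{t_0}$. Let $N$ be their number.

A clause \emph{touches} a cluster if some member violates it, and \emph{destroys} the cluster if all members do. The width and distance bounds give, for a random disjunction of $j\in\{k-1,k\}$ literals,
\begin{equation}\label{eq:touch}
\begin{gathered}
(1-\eps)2^{-j}\le\Prb[\text{it destroys a given cluster}]\le2^{-j},\\
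\Prb[\text{it touches two given clusters}]\le2^{-j}(1-k^{-1/2}+4\eps/k)^j\le\eta/\gamma .
\end{gathered}
\end{equation}
We also have, for every admissible pool,
\begin{equation}\label{eq:J}
2\le J\le2+O(1/k).
\end{equation}
The lower bound holds because $\phi\le\frac12$. For the upper bound, Lemma~\ref{lem:conc}(c) gives $\mu(\phi^2)=O(kr\gamma)$. Times which are not good contribute $o(1)$ to $J$, by H\"older's inequality between $\phi^2$ and $\phi^k$. At good times with $N\ge2$, we have $\phi\le(1-k^{-1/2})/2$, so these contribute at most $(\eta/\gamma)\mu(\phi^2)\le\eta$. At good times with $N=1$, we have $\phi\ge(1-\eps/k)/2$, so these contribute at most $2\mu(\phi^k)/(1-\eps/k)$.

\section{Proof of Theorem~\ref{thm:large}}\label{sec:large}

Consider an ensemble whose types are as in the previous section. For each of its members, put
\[
\ell_0:=kw_0T_0/(2W),\qquad K_0:=2\ell_0/\gamma=(1+O(\eps))kr .
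\]
For $\frac12\le z\le3$ and $1\le q\le\infty$, define
\[
\bar U(q,z):=\overline{U(q,z\ell_0)},\qquad G(q,z):=z\,\overline{\ell_0J}-\bar U(q,z).
\]
Then
\begin{equation}\label{eq:PsiG}
\Psi(q,zw_0)=G(q,z)-z\,\overline{\ell_0(J-2)} .
\end{equation}
Lemma~\ref{lem:compare}(a) and \eqref{eq:J} give
\begin{equation}\label{eq:Gbound}
G(q_0,1)\le C\gamma r .
\end{equation}

Put $\omega:=\min(1,kr/q_0)$. We distinguish two cases. In \emph{Case I}, $\omega\ge r^{-1/4}$, and we let $q_*:=q_0$. In \emph{Case II}, $\omega<r^{-1/4}$, and we let $q_*:=\infty$. We first extend $\bar U(q,z)-\bar U(q_*,z)$, up to a small error, to complex arguments. Then we compute it approximately for real ones.

\subsection*{A reversible chain}
A \emph{state} consists of a member of the ensemble, a time $t\le C_kn$, and the formula $F_t$, satisfiable or not. The states carry the finite measure given by the ensemble, Lebesgue measure in $t$, and the law of $F_t$. We let only the pool evolve: short clauses are added at rate $\ell_0$, and each one is deleted at rate $\ell_0/\Lambda$. This chain is reversible.

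Write its semigroup as $e^{-hL}$, where $L\ge0$ is self-adjoint. Let $\one$ be the indicator of the unsatisfiable states, $P$ the multiplication by $\one$, and $A=PLP$. On the range of $P$, put
\[
H_h:=1-Pe^{-hL}P,\qquad H_h^\circ:=1-e^{-hA}.
\]
For real $h>0$, both operators lie between $0$ and $1$.

\begin{lemma}\label{lem:markov}
Up to $o(1)$ as $\nu\to\infty$, uniformly in $z$ and in the integer $q$,
\[
G(q,z)=\langle\one,(1-(1-H_{z/q})^q)\one\rangle,\qquad G(\infty,z)=\langle\one,(1-(1-H^\circ_{z/q})^q)\one\rangle .
\]
\end{lemma}
\begin{proof}
Each right side is the measure of the paths which are unsatisfiable at time $0$, but satisfiable at some time in $zV_q$, respectively $zV_\infty$. Call the clauses which are present throughout $[0,z]$ the \emph{core}. The pool of the core has mean $\Lambda'=\Lambda e^{-z\ell_0/\Lambda}=\Lambda-z\ell_0+o(1)$.

The paths with a satisfiable core which are unsatisfiable at time $0$ have measure $\overline{\int_{\Lambda'}^\Lambda J}$. From this we must subtract the paths with a satisfiable core which are unsatisfiable at all the specified times. An initial clause deleted at time $zu$ acts as a lower point at $u$. A clause added at time $zu$ and not deleted acts as an upper point at $u$. The expected number of clauses which are both added and deleted is $o(1)$. So the clauses outside the core are within total variation distance $o(1)$ of the points defining $U(q,z\ell_0)$, and they still obey the bound \eqref{eq:psq}. By \eqref{eq:ui}, the measure to be subtracted is the average of $U(q,z\ell_0)+o(1)$, with pool $\Lambda'$.

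Finally, $J$ and $U$ are bounded as $\nu\to\infty$, and $\Lambda$ is uniform on an interval of length $\log\nu$. The bounded shifts of $\Lambda$ therefore change the averages by $o(1)$.
\end{proof}

In particular, $G(1,3)\le3G(1,1)+o(1)$, because $1-e^{-3x}\le3(1-e^{-x})$. Also $G(1,1)\le G(q_0,1)$. So \eqref{eq:psq}, \eqref{eq:J} and \eqref{eq:Gbound} give
\begin{equation}\label{eq:long}
\overline{\mu(p_{3\ell_0}^2)}=\bar U(1,3)\ge3\gamma kr\,(1-O(\eps)).
\end{equation}

\subsection*{Complex arguments}
We replace $1-(1-x)^q$ by the entire function
\[
g_q(x):=1-\exp\bigl(-q(x+x^2/2+x^3/3)\bigr).
\]
For real $q\ge1$ and $0\le x\le1$, both functions are of order $\min(1,qx)$, and they differ by $O(q^{-3}\min(1,qx))$.

\begin{lemma}\label{lem:operator}
There is an absolute $\theta>0$ such that the following holds. Let $0\le H_*\le1$ be self-adjoint, and let $H=H_*+H_*^{1/2}BH_*^{1/2}$ with $\|B\|\le\theta$. Let $q$ be complex with $|q-q_0|\le\theta q_0$. Then, for every vector $\xi$,
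\[
|\langle\xi,g_q(H)\xi\rangle|\le CM,\qquad M:=\langle\xi,\min(1,q_0H_*)\xi\rangle .
\]
\end{lemma}
\begin{proof}
Let $\zeta\neq0$ lie on the boundary of the sector $\{|\zeta|\le2,\ |\arg\zeta|\le\pi/12\}$, or outside it. Then $|\zeta-x|\ge c(|\zeta|+x)$ for $0\le x\le1$. With $R=(\zeta-H_*)^{-1}$ and small $\theta$, the Neumann series gives
\[
H(\zeta-H)^{-1}=H_*R+\zeta RH_*^{1/2}\sum_{j\ge0}B(H_*RB)^j\,H_*^{1/2}R .
\]
This operator is bounded uniformly in $\zeta$, and
\begin{equation}\label{eq:res}
\begin{aligned}
|\langle\xi,H(\zeta-H)^{-1}\xi\rangle|&\le C\langle\xi,H_*(|\zeta|+H_*)^{-1}\xi\rangle\\
&\le CM\max\bigl(1,1/(q_0|\zeta|)\bigr).
\end{aligned}
\end{equation}
Taking $\zeta=-1/q$ shows that $qH(1+qH)^{-1}$ satisfies the claimed bound.

It remains to treat $\tilde g(\zeta):=g_q(\zeta)-q\zeta/(1+q\zeta)$. In the sector, $q\zeta$, $q\zeta^2$ and $q\zeta^3$ have arguments at most $\pi/3$ in absolute value. Thus $|\tilde g(\zeta)|\le C\min(y^2,1/y)$, where $y=q_0|\zeta|$. Cauchy's formula gives
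\[
\tilde g(H)=\frac1{2\pi i}\oint\frac{\tilde g(\zeta)}{\zeta}\,H(\zeta-H)^{-1}\,d\zeta
\]
along the boundary of the sector; a small detour around $0$ contributes nothing in the limit. By \eqref{eq:res}, the quadratic form is at most
\[
CM\int_0^\infty\min(y^2,1/y)\max(1,1/y)\,\frac{dy}y=O(M).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:extend}
There are analytic functions $\Theta(z)$ and $\Xi(q,z)$ on a polydisc $\cD=\{|q/q_0-1|\le\theta',\ |z-1|\le\theta'\}$, with $\theta'>0$ absolute, which are real for real arguments and satisfy
\[
|\Theta|\le C\gamma r,\qquad|\Xi|\le C\gamma\omega r^{5/4}.
\]
For integer $q$ and real $z$ in $\cD$, up to errors $O(\gamma r/q_0^3)$,
\[
G(q,z)=\Theta(z)-\Xi(q,z),\qquad\Xi(q,z)=\bar U(q,z)-\bar U(q_*,z).
\]
\end{lemma}
\begin{proof}
Put $h_0=1/q_0$, $h=z/q$, $H_*=H_{h_0}$ and $\xi=\one$. By Lemma~\ref{lem:markov} and \eqref{eq:Gbound}, we have $M=O(\gamma r)$. For $(q,z)\in\cD$ and $x\ge0$,
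\[
|e^{-hx}-e^{-h_0x}|\le|h-h_0|\,xe^{-h_0x/2}\le C\theta'(1-e^{-h_0x}).
\]
By the spectral theorem for $L$, the operator $H_h$ has the form required in Lemma~\ref{lem:operator}, with $\|B\|\le C\theta'$. So $\tilde G(q,z):=\langle\one,g_q(H_{z/q})\one\rangle$ is analytic and $O(\gamma r)$ on $\cD$. For integer $q$ and real $z$, it equals $G(q,z)+O(\gamma r/q_0^3)$. In Case~I, take $\Theta(z)=\tilde G(q_0,z)$ and $\Xi=\Theta-\tilde G$.

In Case~II, we compare $H_h$ with $H_h^\circ$. Let $X=(1-P)LP$. This operator is bounded, since for given $\nu$ there are only finitely many different short clauses. At a satisfiable state $F$, we have $(X\xi)(F)=-\ell_0\Exp\xi(F\land C)$, where $C$ is a random short clause and $\xi$ is supported on the unsatisfiable states. Since $\ell_0\phi^{k-1}\le K_0\le2kr$, the Cauchy--Schwarz inequality gives
\[
|(X\xi)(F)|^2\le2kr\,\ell_0\Exp|\xi(F\land C)|^2 .
\]
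The integral of $\ell_0\Exp|\xi(F\land C)|^2$ over the satisfiable states is a part of the Dirichlet form $\langle\xi,A\xi\rangle$. Hence $\|X\xi\|^2\le2kr\langle\xi,A\xi\rangle$.

Two applications of Duhamel's formula give
\[
H_h^\circ-H_h=\iint e^{-s'A}X^*e^{-(h-s-s')L}Xe^{-sA}\,ds\,ds',
\]
where $s,s'$ run along the segment from $0$ to $h$, with $|s|+|s'|\le|h|$. Along this segment, or its complex conjugate,
\begin{align*}
\Bigl(\int\|Xe^{-sA}\xi\|\,|ds|\Bigr)^2&\le2kr|h|\int_0^{|h|}\langle\xi,Ae^{-yA}\xi\rangle\,dy\\
&\le C\omega\langle\xi,H^\circ_{h_0}\xi\rangle .
\end{align*}
Therefore
\[
|\langle\xi',(H_h^\circ-H_h)\xi\rangle|^2\le C\omega^2\langle\xi,H^\circ_{h_0}\xi\rangle\langle\xi',H^\circ_{h_0}\xi'\rangle .
\]
Since $\omega$ is small, taking $h=h_0$ shows that $H^\circ_{h_0}\le2H_*$. So Lemma~\ref{lem:operator} applies to $H_h+y(H_h^\circ-H_h)$ for all complex $y$ with $|y|\le c/\omega$. By the Schwarz lemma in $y$, the function $\tilde G^\circ(q,z):=\langle\one,g_q(H^\circ_{z/q})\one\rangle$ differs from $\tilde G$ by $O(\omega\gamma r)$. For integer $q$ and real $z$, it equals $G(\infty,z)+O(\gamma r/q_0^3)$. Take $\Theta(z)=\tilde G^\circ(q_0,z)$ and $\Xi=\tilde G^\circ-\tilde G$.
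\end{proof}

\subsection*{Real arguments}
Let $\frac12\le z\le3$, $\ell=z\ell_0$ and $K=zK_0$. Let $F$ be the formula at a good time. Write $Z=\bigcup_iZ_i$, where $Z_i$ is the set of values of the new variable which are compatible with some member of the $i$th cluster of $F$. Each value $x$ leaves $\Po(\ell)$ short clauses, so $a_i:=\Prb[x\in Z_i]$ does not depend on $x$. By \eqref{eq:touch},
\[
e^{-K}\le a_i\le e^{-(1-\eps)K}\le\eta .
\]
Put
\[
Y:=\sum_ia_i,\qquad m_q:=1+q(1-e^{-K/q}),\qquad m_\infty:=1+K .
\]
For finite $q$, let $D_q:=\Prb[Z\ne\emptyset,\ Z\cap V_q=\emptyset]$. These probabilities are conditional on $F$. We use the Mecke formula and the Harris inequality for Poisson processes, see \cite{LP}.

\begin{lemma}\label{lem:poisson}
\begin{enumerate}[(a)]
\item We have $p_\ell=e^{-Y}+O(\eta)$ and
\[
\Prb[Z\cap V_q=\emptyset]=e^{-(1+O(\eps))m_qY}+O(\eta).
\]
\item If $Y\le k$ and $K/q=O(\sqrt\eps)$, then
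\[
D_q=(1+O(\sqrt\eps))\frac{K^2Y}{2q}\,e^{-(1+O(\sqrt\eps))KY}+O(\eta/q).
\]
\item Let $F'$ arise from $F$ by adding $\Po(\ell)$ short clauses. Then
\[
D_q\le\frac{p_\ell}q\bigl(Kp_\ell+\ell\Exp\phi(F')^{k-1}\bigr).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For each cluster $i$, let $\cA_i$ be a decreasing event which is determined by the points touching that cluster. By \eqref{eq:touch}, with probability at least $e^{-\eta}$ no point touches both cluster $i$ and cluster $j$. Conditioning on this makes $\cA_i$ and $\cA_j$ independent, and does not decrease $\Prb[\cA_i\cap\cA_j]$. Thus
\[
0\le\Cov(\cA_i,\cA_j)\le\eta\Prb[\cA_i]\Prb[\cA_j].
\]
The number of events which occur, minus the indicator that at least one occurs, is a decreasing function. So, as in Newman \cite{New}, the Harris inequality gives, for any set of indices $j\ne i$,
\begin{equation}\label{eq:cov}
0\le\Cov\Bigl(\cA_i,\bigcup_j\cA_j\Bigr)\le\eta\Prb[\cA_i]\sum_j\Prb[\cA_j].
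\end{equation}
Suppose that all $\Prb[\cA_i]\le\eta$, and let $\Sigma$ be their sum. By induction, \eqref{eq:cov} shows that the probability that no $\cA_i$ occurs is $e^{-\Sigma}+O(\eta(1+\Sigma^2))$. By Chebyshev's inequality, it is also at most $1/\Sigma+\eta$. Together, these show that it is $e^{-\Sigma}+O(\eta)$.

\textit{(a).} The events $\{0\in Z_i\}$ give the first claim. For the second, it suffices to show that $\Prb[Z_i\cap V_q\ne\emptyset]=(1+O(\eps))m_qa_i$. We decompose according to the last element of $V_q$ in $Z_i$. This element is $1$ with probability $a_i$.

Let $j<q$ and $j/q\in Z_i$, and fix a member of the cluster compatible with $j/q$. For $j/q$ to be last, this member must violate the short clause of an upper point in $(j/q,(j+1)/q)$. Conversely, $j/q$ is last if such a point destroys the cluster. These points are independent of the short clauses left by $j/q$. So $j/q$ is last with probability between $a_i(1-e^{-(1-\eps)K/q})$ and $a_i(1-e^{-K/q})$. Sum over $j$. The case $q=\infty$ follows by taking a limit.

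\textit{(b).} The pairs $u<u'$ with no element of $V_q$ between them have area $1/(2q)$. On the event defining $D_q$, some $Z_i$ has a component $[u,u']$ of this kind. Its ends are a lower point $(u,C)$ and an upper point $(u',C')$. We apply the Mecke formula to these two points.

In the configuration without them, we have $u,u'\in Z_i$. The clause $C$ must be violated by a fixed member of cluster $i$ compatible with $u$, which has probability $2^{1-k}$, and likewise for $C'$. If in this configuration some other $Z_j$ meets $V_q$, then $C$ or $C'$ must touch both clusters. Since $\ell2^{1-k}=K$, \eqref{eq:touch} and the Harris inequality give
\[
D_q\le\frac{K^2}{2q}\sum_ia_i\bigl(\Prb[Z_j\cap V_q=\emptyset\text{ for all }j\ne i]+O(\eta)\bigr).
\]

For the lower bound, count the triples of a cluster $i$ and two such points with the following properties: both $C$ and $C'$ destroy cluster $i$, and without the two points we have $[u,u']\subset Z_i$ and $Z_j=\emptyset$ for all $j\ne i$. Then $Z=[u,u']$, so there is at most one such triple. As in (a), $\Prb[[u,u']\subset Z_i]\ge a_ie^{-K/q}$. The Mecke formula and \eqref{eq:cov} give
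\[
D_q\ge(1-O(\sqrt\eps))\frac{K^2}{2q}\sum_ia_i\Prb[Z_j=\emptyset\text{ for all }j\ne i]-O(\eta/q).
\]
Apply (a) to the clusters other than $i$. Both $m_q$ and $m_\infty$ are $(1+O(\sqrt\eps))K$.

\textit{(c).} Apply the Mecke formula to the upper point $(u',C')$ at the right end of the leftmost component of $Z$. Without this point, we still have $0\notin Z$, and $u'$ is an element of $Z$ within $1/q$ of $\min Z$. The clause $C'$ is violated by a fixed solution compatible with $u'$. Moreover, either $1\notin Z$ without this point, or $C'$ kills the formula left by the value $1$. The formulas left by $0$ and $1$ are independent copies of $F'$. The two alternatives give the two terms.
\end{proof}

Let $\cR$ be the set of good times at which $N\le ke^{3K_0}$. At the other good times, $Y>k$. Wherever $Y>k$, we have $p_\ell\le\eta$. So \eqref{eq:ui} gives
\begin{equation}\label{eq:outside}
\mu(p_\ell^2;\ Y>k)\le\gamma\eta .
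\end{equation}

\begin{lemma}\label{lem:occupation}
We have $\mu(\cR)=O(\gamma kr)$. For $\frac12\le z\le2$ and $1\le m\le k^2$,
\[
\overline{\mu(mYe^{-mY};\cR)}=\gamma(1+O(\eps)).
\]
\end{lemma}
\begin{proof}
Let $N_*$ and $Y_*$ be the values of $N$ and $Y$ on entering $\cR$. Put $N_*=Y_*=0$ if this does not happen before $\tau$. Each cluster is destroyed at rate at least $(1-\eps)/\gamma$. By a union bound,
\[
\mu(\cR)\le\gamma(1-\eps)^{-1}\Exp(1+\log^+N_*).
\]
Since $\log^+N_*\le3kr(1+O(\eps))$, the first claim follows. On the other hand, \eqref{eq:long} and \eqref{eq:outside} give $\overline{\mu(\cR)}\ge3\gamma kr(1-O(\eps))$. By Markov's inequality, $\log^+N_*\ge\frac52kr$ with probability $1-O(\eps)$, averaged over the ensemble. In this event $Y_*\ge k$.

Let $\Delta$ be the decrease of $Y$ caused by one random clause. The term $a_i$ decreases by at most $a_i\le\eta$, and only if cluster $i$ is touched. Apply \eqref{eq:touch} to the part of the cluster which survives the short clauses in the definition of $a_i$. This gives
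\[
\Exp\Delta=(1+O(\eps))Y/\gamma,\qquad\Exp\Delta^2\le\eta(Y+Y^2)/\gamma .
\]
Since $0\le\Delta\le Y$, we have
\[
0\le e^{-mY}(e^{m\Delta}-1-m\Delta)\le(\Delta/Y)^2\min(1,mY).
\]
The drift of $e^{-mY}$ is therefore $(1+O(\eps))mYe^{-mY}/\gamma+O(\eta/\gamma)$. At time $\tau$ we have $Y=0$. So the integral of the drift over $\cR$ has mean $\Exp(1-e^{-mY_*})$, whose ensemble average is $1-O(\eps)$.
\end{proof}

Define
\[
\psi(x):=\log\frac{x}{1-e^{-x}},\qquad\Xi_0(q,z):=\psi(zkr/q)-\psi(zkr/q_*),
\]
with $\psi(0)=0$.

\begin{lemma}\label{lem:real}
For integers $q\in[q_0/2,2q_0]$ and $\frac12\le z\le2$,
\[
\bar U(q,z)-\bar U(q_*,z)=\gamma\,\Xi_0(q,z)+O(\gamma\omega r^{-1/4}).
\]
\end{lemma}
\begin{proof}
In Case~I, \eqref{eq:psq} and \eqref{eq:outside} allow us to restrict to $\cR$. Integrating Lemma~\ref{lem:occupation} against $dm/m$ gives
\[
\overline{\mu(e^{-mY}-e^{-m'Y};\cR)}=\gamma(1+O(\eps))\log(m'/m)
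\]
for $1\le m,m'\le k^2$. Also $m_q=(1+O(\eps))\,zkr\,e^{-\psi(zkr/q)}$, uniformly over the ensemble, and $m_q/m_{q_0}$ is bounded above and below. So Lemma~\ref{lem:poisson}(a) gives the claim with error $O(\gamma\eps)$, and $\eps\le\omega r^{-1/4}$.

In Case~II, the left side is $\overline{\mu(D_q)}$. The integral $\mu(\Exp\phi(F')^{k-1})$ is the value of $J$ for the pool $\Lambda+\ell$. By Lemma~\ref{lem:poisson}(c), \eqref{eq:J} and \eqref{eq:outside}, the good times with $Y>k$ contribute at most $\gamma\eta/q$. The good times with $Y\le k$ lie in $\cR$. On the rest of $\cR$, the main term of Lemma~\ref{lem:poisson}(b) is at most $\eta/q$. Lemmas~\ref{lem:poisson}(b) and~\ref{lem:occupation} thus give
\[
\overline{\mu(D_q)}=(1+O(r^{-1/4}))\,\gamma\,\frac{zkr}{2q}.
\]
Finally, $\psi(x)=x/2+O(x^2)$.
\end{proof}

We can now differentiate the approximation.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
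Consider $E:=(\Xi-\gamma\Xi_0)/(\gamma\omega)$. On $\cD$ we have $\Xi_0=O(\omega)$, so $E=O(r^{5/4})$. Note that $r/q_0=O(\omega/r)$. By Lemmas~\ref{lem:extend} and~\ref{lem:real}, $E=O(r^{-1/4})$ for integer $q$ and real $z$. Since $q_0\ge e^r-1$, Cauchy's estimate for $\partial_qE$ extends this bound to all real points of the polydisc of half the size.

We use the following form of the two-constants theorem. If an analytic function is bounded by $M$ on the unit disc and by $\delta\le M$ on its real diameter, then it is bounded by $\delta^{1-a}M^a$ on a concentric disc whose radius depends only on $a\in(0,1)$. Apply this with $a=1/24$ in each variable in turn. We get $E=O(r^{-1/8})$ on a polydisc whose relative radii are absolute constants. By Cauchy's estimates, for $i+j\le2$,
\[
\partial_q^i\partial_z^jE=O(r^{-1/8}q_0^{-i})\qquad\text{for }|q-q_0|\le1,\ |z-1|=O(1/q_0).
\]

Put $x=zkr/q$ and $\chi(x):=x\psi'(x)=1-x/(e^x-1)$. The function $\chi$ is increasing and of order $\min(1,x)$, and $x\chi'(x)=O(\min(1,x))$. Moreover, $\partial_q\Xi_0=-\chi/q$ and $\partial_q^2\Xi_0=(\chi+x\chi')/q^2$. For real arguments in the range above, it follows that
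\begin{equation}\label{eq:derivs}
\begin{gathered}
\partial_q\Xi=-(1+O(r^{-1/8}))\frac{\gamma}{q_0}\,\chi(kr/q_0),\qquad\partial_q^2\Xi\ge\frac{c\gamma\omega}{q_0^2},\\
\partial_q\partial_z\Xi=O(\gamma\omega/q_0),\qquad\partial_z^2(\Xi-\Theta)=O(\gamma r).
\end{gathered}
\end{equation}
These bounds hold for every ensemble of the kind considered in this section.

First take $w_0=\alpha_{q_0}$, and let $\pi$ be concentrated on $(q_0+1,w_0)$ or on $(q_0-1,w_0)$. Lemma~\ref{lem:compare}(b), \eqref{eq:PsiG} and \eqref{eq:derivs} give
\begin{equation}\label{eq:increment}
\alpha_{q_0\pm1}-\alpha_{q_0}=\pm(1+O(r^{-1/8}))\frac\gamma{q_0}\,\chi(kr/q_0).
\end{equation}
This proves strict increase. It also proves the asymptotic formula. Indeed, $r\sim\log k$ if $q_0\ge k$, while for $q_0<k$ both $\chi(kr/q_0)$ and $\chi(k\log k/v)$ tend to $1$.

Next let $\pi$ be uniform on the two types $(q_0\pm1,\alpha_{q_0\pm1})$, and let $w_0$ be the mean of their weights. These weights are $(1\pm\delta)w_0$, where $\delta=O(\omega/(rq_0))$ by \eqref{eq:increment}. The linear term in \eqref{eq:PsiG} cancels in the second difference. So Lemma~\ref{lem:compare}(c) and Taylor's theorem give, with the derivatives taken at an intermediate point,
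\begin{align*}
2\alpha_{q_0}-\alpha_{q_0-1}-\alpha_{q_0+1}
&\ge\partial_q^2\Xi+2\delta\,\partial_q\partial_z\Xi+\delta^2\partial_z^2(\Xi-\Theta)-O(\gamma r/q_0^3)\\
&\ge\frac{\gamma\omega}{q_0^2}\bigl(c-O(1/r)\bigr)>0 .
\end{align*}

We have proved \eqref{eq:main} whenever $k$ and $v$ both exceed an absolute constant. For the finitely many smaller values of $v$, it follows for large $k$ from Lemma~\ref{lem:rough}(a), since $\log v$ is strictly increasing and strictly concave.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:two}

For $k\ge3$, the threshold exists by Lemma~\ref{lem:exist}. Theorem~\ref{thm:large} gives \eqref{eq:main} for $k\ge k_0$. Theorem~\ref{thm:fixed} leaves finitely many $v$ for each $3\le k<k_0$. It remains to treat $k=2$, where the usual counting and branching arguments apply (compare \cite{CR,LT}).

\begin{proposition}\label{prop:two}
For $2\le v\le\infty$, we have $c_2(v)=2-2/v$.
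\end{proposition}
\begin{proof}
Call two literals on the same variable \emph{disjoint} if no value satisfies both. For two random literals on a given variable, this has probability $\kappa=v/(4(v-1))$, or $\kappa=1/4$ if $v=\infty$. We show that the threshold is at $2c\kappa=1$.

Let $2c\kappa<1$. In a minimal unsatisfiable subformula, every literal has a disjoint partner. Otherwise we could take a solution of the other clauses, and move the variable just far enough to satisfy this literal. Starting from any clause, follow partners until a variable repeats. This produces a cycle of clauses. A cycle is satisfiable, so a further clause meets it. From that clause, follow partners until reaching a variable seen before. We obtain $j+1$ clauses on $j$ variables, and all but a bounded number of these variables occur in exactly two literals, which are disjoint. The expected number of such subformulas is $O(\sum_jj^2(2c\kappa)^j/n)=o(1)$.

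Let $2c\kappa>1$, and choose $c'<c$ with $2c'\kappa>1$. Use $\Po(c'n)$ clauses and $\lceil\log n\rceil$ additional ones. Assume a random literal to be true, and propagate it as follows. To process a literal, find the clauses not yet exposed which contain its variable. For each one that contains a disjoint literal, put its other literal in a queue without revealing it. Discard literals whose variable turns out to have been processed.

While only $o(n)$ variables have been processed, the queue dominates a random walk with positive drift, since the mean number of new literals is $2c'\kappa-o(1)$. So with probability at least some $\delta>0$, it holds $\Omega(n^{2/3})$ literals after $n^{2/3}$ steps. These are independent and uniform, apart from $o(n)$ excluded variables, so a.a.s.\ two of them are disjoint. The assumed literal is then false in every solution. Run this for both literals of each additional clause. Given the past, both are refuted with probability at least $\delta^2-o(1)$. A.a.s.\ this happens for some additional clause.
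\end{proof}

Since $2-2/v$ is strictly increasing and strictly concave, Theorem~\ref{thm:main} follows. The proposition also corrects the second conjecture in \cite{LT}, which predicts $c_2(2^\lambda+1)=2-2^{-\lambda}$. For example, $c_2(3)=4/3$ rather than $3/2$.

\section{Conclusion and Outlook}

Outside a finite set of pairs $(k,v)$, each additional truth value raises the threshold, and by less than the previous one did. We expect that there are no exceptions, but our arguments do not reach them. Section~\ref{sec:fixed} needs $v$ to be large compared with the typical degree of a variable. Section~\ref{sec:large} needs clusters which react almost independently to new clauses.

\begin{question*}
Does \eqref{eq:main} hold for $k=3$ and every $v\ge2$?
\end{question*}

Our results compare thresholds, and say nothing about formulas of a fixed size. In view of the gap in the coupling of \cite{LT}, the following also appears to be open.

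\begin{question*}
For fixed $k$, $n$ and $m$, is the probability of satisfiability nondecreasing in $v$?
\end{question*}

\end{document}
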